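# Competing with Kalman Filters On-Line: Harmonic Forgetting and Uniform Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds against Kalman filters usually rest on exponential forgetting, and they deteriorate as the forgetting slows down. We use a weaker kind of decay, which holds uniformly: the lag coefficients of a steady-state filter satisfy $\sum_k k\|\theta_k\|_F^2\le n\Gamma$, where $n$ is the state dimension and $\Gamma$ is a signal-to-noise ratio. We also show that the transient of a filter is a combination of windowed sinusoids with small total weight.

This yields a polynomial-time forecaster with regret $\tilde O(\sqrt{n\Gamma T})$ against the Kalman filters of all systems whose transition matrix has norm at most one. The bound holds for arbitrary bounded vector sequences and arbitrary convex Lipschitz losses. It needs no process noise and does not depend on the number of outputs. For other systems, one logarithmic condition number enters. The general bound is optimal in $n$, $\Gamma$ and $T$ up to logarithms. The condition number can be dropped for the scalar quadratic loss. Under a standard cryptographic assumption, no efficient algorithm can drop it for general losses.

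## 1 Introduction

A linear dynamical system (LDS) with known parameters is forecast by its Kalman filter. When the parameters are unknown, fitting them is a non-convex problem. Improper learning avoids the fit: one runs a convex on-line method and compares its loss with that of the best filter in hindsight.

Kozdoba, Marecek, Tchrakian and Mannor (2019), hereafter KMTM, gave the first such guarantee on arbitrary bounded sequences. They showed that the filter of an observable system with positive definite process noise forgets exponentially. Their Theorem 6 then bounds the regret against a finite family $S$ of such filters, for scalar observations and quadratic loss, by
$$C_S+O(\sqrt T)+\varepsilon T .$$
Both $C_S$ and the regression depth are governed by the slowest filter in $S$. The forgetting time is unbounded even among scalar random walks observed in noise, so this argument cannot be made uniform.

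In this paper we remove the forgetting time from the bound. Let $f_t$ be the forecasts of the exact, time-varying Kalman filter of any LDS of dimension $n$. Let $\Gamma$ be the ratio of its largest innovation variance to its observation-noise variance. We give one algorithm, which knows nothing about the system, such that for all $Y_t\in\mathbb R^p$ with $|Y_t|\le B$ and all convex 1-Lipschitz losses,
$$\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(f_t)\le CB\sqrt{n\Gamma\Lambda T}\,\ln^{3/2}(n\Gamma\Lambda T).$$
Here $C$ is an absolute constant, and $\Lambda$ is a logarithmic measure of how far the filter starts from its steady state. With $G$ the transition matrix, it is bounded as follows.

| Systems | Bound on $\Lambda$ |
|---|---|
| $\lVert G\rVert\le1$, any process noise | logarithmic in $T$ and the sizes of the parameters |
| spectral radius at most 1, any process noise | $Cn\ln(\Gamma T)$ |
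| any $G$, positive definite process noise | $1+\ln(1/\kappa)$ |

The number $1/\kappa$, defined in Lemma 1, is essentially the forgetting time in the proof of KMTM.

Our contributions are the following. Theorems 2 and 3 are uniform replacements for the decay and approximation theorems of KMTM. Theorem 7 is the regret bound above. Theorem 8 treats the setting of KMTM itself, where we compete with every LDS, explosive or not, with no dependence on $\Lambda$. Theorems 10 and 11 show that the rate is optimal up to logarithms, and that efficient algorithms cannot avoid $\Lambda$ in general.

## 2 Literature

We first discuss earlier regret bounds, and then the origins of our tools.

Improper learning by auto-regression was analysed by Anava et al. (2013) for ARMA models and by KMTM for Kalman filters. For the quadratic loss, polylogarithmic regret is now known on data generated by the system (Tsiamis and Pappas, 2020; Ghai et al., 2020; Ye et al., 2026). Pai and Zheng (2026) obtain it under adversarial disturbances, against strongly stable fixed-gain predictors. These bounds depend on the stability margin of the comparator. Rashidinejad et al. (2020) remove that dependence for stochastic data, when the closed-loop eigenvalues are real.

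Spectral filtering (Hazan et al., 2017) handles long memory for symmetric systems. The closest result for complex spectra is that of Hazan et al. (2018). It assumes diagonalisability, and its bound includes a multiple of the total noise energy, which is linear in $T$ under persistent noise. Ran-Milo et al. (2026) allow general spectra, but no noise.

The polylogarithmic bounds are smaller than ours when the loss is quadratic and the margin and output dimension are fixed. On bounded sequences, exponential weighting of two clipped forecasters attains the better of their guarantees at an additive cost $8B^2\ln2$ (Cesa-Bianchi and Lugosi, 2006). For general losses, or for many outputs, Theorem 10 rules out polylogarithmic regret.

The sum $\sum_k k\|\theta_k\|_F^2$ is the classical squared Hilbert–Schmidt–Hankel norm (Hanzon, 1992), and bounding it by rank times squared gain is standard. Shah et al. (2012) used a related atomic norm for identification. Lemma 4 adapts an idea from the denoising of shift-invariant signals (Ostrovsky et al., 2016; Ostrovskii, 2024). A group-$\ell_1$ relaxation over a grid of phases appears in Hazan et al. (2018). Our algorithm adds up parameter-free learners, following McMahan and Orabona (2014) and Cutkosky (2019). The main new arguments are the treatments of the transient in Theorems 3 and 8, and the construction in Theorem 11.

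## 3 Preliminaries

A system $L=(G,F,v,W,R_1)$ is given by
$$\phi_{t+1}=G\phi_t+\omega_{t+1},\qquad Y_t=F'\phi_t+\nu_t,$$
with $\phi_t\in\mathbb R^n$ and $Y_t\in\mathbb R^p$. The variables $\phi_1,\omega_t,\nu_t$ are independent centred Gaussians with covariances $R_1\succeq0$, $W\succeq0$ and $v\,\mathrm{Id}$, where $v>0$. The initialisation of KMTM corresponds to $R_1=GG'+W$. The Kalman filter starts from $a_1=0$ and forecasts $f_t=F'a_t$, where
$$Q_t=F'R_tF+v\,\mathrm{Id},\qquad K_t=GR_tFQ_t^{-1},\qquad Z_t=G-K_tF',$$
$$a_{t+1}=Z_ta_t+K_tY_t,\qquad R_{t+1}=GR_tG'-K_tQ_tK_t'+W .$$
The Gaussian model serves only to define the filter. We run the filter on an arbitrary sequence with $|Y_t|\le B$, and set $Y_t=0$ for $t\le0$.

Dividing all covariances by $v$ leaves the forecasts unchanged, so all proofs take $v=1$. Discarding the unobservable part of the state also leaves them unchanged, so we may assume observability. Then $R_t$ is bounded and is a monotone function of $R_1$. When $R_1=0$, it increases to a fixed point $R$ (Anderson and Moore, 1979).

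The *steady-state filter* is the one started from $R_1=R$. Its matrices are denoted by $Q,K,Z$ and its forecasts by $\bar f_t$. We write
$$f_t=\sum_{k<t}\theta_{t,k}Y_{t-k},\qquad \bar f_t=\sum_{k<t}\theta_kY_{t-k},\qquad \theta_k=F'Z^{k-1}K .$$
Define
$$\Gamma=\sup_t\|Q_t\|/v .$$
By monotonicity, $\|Q\|\le\Gamma v$ as well.

On a finite horizon, stack the observations into a vector $Y$, and write $f=\Theta Y$ and $Y-\bar f=HY$. Let $\Sigma$ and $\bar\Sigma$ be the model covariances of $Y$ for the initial covariances $R_1$ and $R$. Both dominate $\mathrm{Id}$. Since innovations are uncorrelated,
$$(\mathrm{Id}-\Theta)\Sigma(\mathrm{Id}-\Theta)'=D:=\operatorname{diag}(Q_t),\qquad H\bar\Sigma H'=\bar D:=\operatorname{diag}(Q).\tag{1}$$
If $\mathcal O$ has block rows $F'G^{t-1}$, then
$$\Sigma-\bar\Sigma=\mathcal O(R_1-R)\mathcal O',\qquad H\mathcal O\ \text{ has block rows }\ F'Z^{t-1}.\tag{2}$$
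The second statement holds because, on the input $Y_t=F'G^{t-1}x$, the steady-state error $G^{t-1}x-a_t$ is multiplied by $Z$ at each step.

Throughout, $T=2^m\ge2$. Let $\chi\ge1$ be the least number with $\chi^{-1}\bar\Sigma\preceq\Sigma\preceq\chi\bar\Sigma$ on the horizon $2T$, and put
$$\Lambda=1+\ln\chi .$$
Intervals are sets of integers. We write $\|u\|_J^2=\sum_{t\in J}|u_t|^2$ and $\langle g,u\rangle_J=\sum_{t\in J}\langle g_t,u_t\rangle$. The sequence $u^J$ equals $u$ on $J$ and zero elsewhere. The letters $c,C$ denote positive absolute constants.

The following bounds are proved in Appendix A.

**Lemma 1.**

1. *If $\|G\|\le1$, then $\Gamma\le\Gamma_0$ and $\chi\le8T^3\Gamma_0$, where $\Gamma_0=2+\|F\|^2(\operatorname{tr}W+\|R_1\|)/v$.*
2. *If $G$ has spectral radius at most 1, then $\Lambda\le Cn\ln(\Gamma T)$.*
3. *If $\kappa R\preceq W$ and $\kappa R_1\preceq W\preceq R_1$ for some $\kappa\in(0,1]$, then $\chi\le1/\kappa$.*

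## 4 Harmonic Decay and Approximation

We begin with the decay estimate, which needs no assumption on $G$ or $W$.

**Theorem 2 (Harmonic Forgetting).** *For every system and every horizon $T$,*
$$\frac1T\sum_{t\le T}\sum_{k<t}k\|\theta_{t,k}\|_F^2\le n\Gamma,\qquad \sum_{k\ge1}k\|\theta_k\|_F^2\le n\Gamma .$$

*Proof.* By (1) and $\Sigma\succeq\mathrm{Id}$, we have $\|\mathrm{Id}-\Theta\|^2\le\Gamma$. For $\tau<T$, consider the submatrix of $\mathrm{Id}-\Theta$ with rows $t>\tau$ and columns $s\le\tau$. It factors through $a_{\tau+1}\in\mathbb R^n$. Its rank is thus at most $n$, and its squared Frobenius norm is at most $n\Gamma$.

The block $(t,s)$ lies in $t-s$ of these submatrices, so summing over $\tau$ proves the first claim. The same argument for $H$ gives $\sum_{k<T}(T-k)k\|\theta_k\|_F^2\le Tn\Gamma$. Divide by $T$ and let $T\to\infty$. ∎

The constant is sharp. Take $G=\lambda\,\mathrm{Id}$ with $\lambda>1$, $F=\mathrm{Id}$, $W=w\,\mathrm{Id}$ and $R_1=R$. As $w\downarrow0$, we have $\Gamma\to\lambda^2$, $K\to(\lambda-1/\lambda)\mathrm{Id}$ and $Z\to\lambda^{-1}\mathrm{Id}$, so the second sum tends to $n\lambda^2$.

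Theorem 2 controls $\bar f$. The transient $f-\bar f$ can remain large for all $T$ rounds, so we have to learn it too. We use a dictionary $\Psi$ with two kinds of features.

- There is one auto-regressive feature, with window $[1,T]$:
$$\psi_0(t)=\frac{\big(Y_{t-k}/\sqrt k\big)_{k=1}^T}{B\sqrt{T(1+\ln T)}}\in\mathbb R^{pT}.$$
- For each dyadic interval $I=((i-1)h,ih]\subseteq[1,T]$, with $h$ a power of two, and each $\omega\in\{2\pi j/(8h):0\le j<8h\}$, there are two scalar features with window $I$. They equal $h^{-1/2}\cos\omega t$ and $h^{-1/2}\sin\omega t$ on $I$, and vanish elsewhere.

There are $N=1+16T(m+1)$ features. A feature with window length $h$ satisfies $|\psi(t)|\le h^{-1/2}$. Define the *weight* of a sequence $u_1,\dots,u_T\in\mathbb R^p$ by
$$\|u\|_\Psi=\min\Big\{\sum_\psi\|w_\psi\|_F:\ u_t=\sum_\psi w_\psi\psi(t)\ \text{ for all }t\le T\Big\}.$$
The windows of length one give $\|u\|_\Psi\le\sum_t|u_t|$. The weight is a norm, and its dual norm is $\|g\|_*=\max_\psi\|\sum_tg_t\psi(t)'\|_F$.

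**Theorem 3 (LDS Representation).** *For every system and every sequence with $|Y_t|\le B$,*
$$\|f\|_\Psi\le CB\sqrt{n\Gamma\Lambda T}\,\ln T .$$

We prepare the proof with one inequality and two lemmas. Suppose that $\|g\|_*\le1$ and that $I$ is dyadic of length $h$. On the frequency grid, $|\sum_{t\in I}g_te^{i\omega t}|\le\sqrt{2h}$. Bernstein's inequality for polynomials of degree less than $h$ extends this to all $\omega$, with the bound $\sqrt{2h}/(1-\pi/8)\le3\sqrt h$. Put $(g\star_Iu)_j=\sum_{t\in I}\langle g_t,u_{t+j}\rangle$. By Parseval's identity, for every set $S$ of shifts,
$$\|g\star_Iu\|_S\le3\sqrt h\,\|u\|_{I+S}.\tag{3}$$

**Lemma 4 (Recurrent Sequences).** *Let $J$ be dyadic. Suppose that, on $J$, the sequence $u$ satisfies a non-trivial linear recurrence of order at most $r$ with constant scalar coefficients. Then $\|u^J\|_\Psi\le C\sqrt{r\ln T}\,\|u\|_J$.*

*Proof.* Fix $g$ with $\|g\|_*\le1$. Let $I$ be dyadic of length $h$, with $I^+:=I+(-h,h)\subseteq J$. Then $w=g\star_Iu$ satisfies the same recurrence on $(-h,h)$.

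The solutions of length $h$ form a subspace of $\mathbb R^h$ of dimension at most $r$. Some diagonal entry of the orthogonal projection onto it, say the $i$-th, is at most $r/h$. Choose $h$ consecutive points of $(-h,h)$ whose $i$-th point is $0$. Then (3) gives
$$|\langle g,u\rangle_I|=|w_0|\le\sqrt{r/h}\,\|w\|_{(-h,h)}\le3\sqrt r\,\|u\|_{I^+}.$$

Now number the points of $J$ from 1. If $|J|\le4$, split $J$ into singletons. Otherwise split its left half into $\{1\}$, $\{2\}$ and the intervals $(2h,3h]$, $(3h,4h]$ for $h=1,2,4,\dots,|J|/8$. Split the right half symmetrically. There are $O(\ln T)$ pieces, all with $I^+\subseteq J$, and each point lies in $O(1)$ of the sets $I^+$. Cauchy–Schwarz and duality finish the proof. ∎

Let $\mathcal E$ be the space of scalar sequences $(w_j)_{j\ge1}$ that satisfy the recurrence given by the characteristic polynomial of $Z$. It has dimension $n$ and is invariant under the shift $(w_j)\mapsto(w_{j+1})$.

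**Lemma 5 (One-Sided Leverage).** *There are $\lambda_1,\dots,\lambda_T\ge0$ with $\sum_b\lambda_b\le2n\Lambda$ such that, for all $w\in\mathcal E$ and $b\le T$,*
$$w_b^2\le\lambda_b\Big(\min\big\{\|w\|_{[1,b]}^2,\|w\|_{[b,T]}^2\big\}+\chi^{-1}\|w\|_{[1,T]}^2\Big).$$

*Proof.* Take an orthonormal basis of the restriction of $\mathcal E$ to $[1,T]$, and let $x_s$ be the vector of its values at $s$. Put $\Omega_b=\chi^{-1}\mathrm{Id}+\sum_{s\le b}x_sx_s'$. By Cauchy–Schwarz,
$$w_b^2\le x_b'\Omega_b^{-1}x_b\,\big(\|w\|^2_{[1,b]}+\chi^{-1}\|w\|^2_{[1,T]}\big).$$
Moreover, $x_b'\Omega_b^{-1}x_b=1-\det\Omega_{b-1}/\det\Omega_b\le\ln(\det\Omega_b/\det\Omega_{b-1})$. These numbers therefore sum to at most $n\ln(1+\chi)\le n\Lambda$. Repeat the construction with time reversed, and add the two sequences. ∎

*Proof of Theorem 3.* The sequence $\bar f$ is a linear function of $\psi_0$, and Theorem 2 gives
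$$\|\bar f\|_\Psi\le B\sqrt{n\Gamma T(1+\ln T)}.\tag{4}$$
It remains to bound the weight of $f-\bar f$.

**Two triangular matrices.** Work on the horizon $2T$, with $Y_t=0$ for $t>T$. Let $M=D^{-1/2}(\mathrm{Id}-\Theta)$, so that $M'M=\Sigma^{-1}\preceq\mathrm{Id}$. Define
$$V=H\Sigma M'=HM^{-1},\qquad U=H\bar\Sigma M'=\bar D(H')^{-1}M' .$$
The matrix $V$ is block lower triangular, with diagonal blocks $Q_t^{1/2}$. The matrix $U$ is block upper triangular.

Let $P$ be the orthogonal projection onto the range of $H\mathcal O$. By (2), every coordinate of a sequence in this range lies in $\mathcal E$, and
$$A:=(\mathrm{Id}-P)V=(\mathrm{Id}-P)U .$$
Since $VV'=H\Sigma H'$, equations (1) and (2) give $AA'=(\mathrm{Id}-P)\bar D(\mathrm{Id}-P)$. Also $VV'\preceq\chi\bar D$ and $UU'=H\bar\Sigma\Sigma^{-1}\bar\Sigma H'\preceq\chi\bar D$. Hence
$$\|A\|\le\sqrt\Gamma,\qquad \|U\|,\|V\|\le\sqrt{\Gamma\chi}.\tag{5}$$

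Let $e=(MY)^{[1,T]}$, so that $\|e\|\le B\sqrt T$. For $t\le T$ we have $Y_t-\bar f_t=(Ve)_t$ and $Y_t-f_t=V_{tt}e_t$. Using $V=PV+A$, we obtain
$$f_t-\bar f_t=(PVe)_t-(PV)_{tt}e_t+\sum_{s\ne t}A_{ts}e_s .\tag{6}$$

**The first term.** On $[1,T]$, the sequence $PVe$ equals $HY-Ae$, whose norm is at most $2B\sqrt{\Gamma T}$. By Lemma 4, its weight is at most $CB\sqrt{n\Gamma T\ln T}$.

**The second term.** Fix $t$ and put $u=PVe^{\{t\}}=Ve^{\{t\}}-Ae^{\{t\}}$. Triangularity and (5) give $\|u\|_{[1,t]}\le2\sqrt\Gamma|e_t|$ and $\|u\|\le\sqrt{\Gamma\chi}|e_t|$. Lemma 5, applied to each coordinate, gives $|u_t|^2\le5\Gamma\lambda_t|e_t|^2$. The weight of this term is therefore at most
$$\sum_t\sqrt{5\Gamma\lambda_t}\,|e_t|\le\sqrt{10n\Gamma\Lambda}\,\|e\| .$$

**The third term.** For a dyadic $I\neq[1,T]$, let $I^*$ be the other half of its parent interval. The third term of (6) equals $\sum_{I\ni t}(Ae^{I^*})_t$. There are two cases.

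- If $I$ precedes $I^*$, put $u(I)=-PVe^{I^*}$ and $J_I=[1,\max I]$. Here $Ve^{I^*}$ vanishes on $J_I$.
- If $I$ follows $I^*$, put $u(I)=-PUe^{I^*}$ and $J_I=[\min I,2T]$. Here $Ue^{I^*}$ vanishes on $J_I$.

In both cases $Ae^{I^*}=u(I)$ on $J_I\supseteq I$, the coordinates of $u(I)$ lie in $\mathcal E$, and
$$\|u(I)\|_{J_I}\le\sqrt\Gamma\,\|e\|_{I^*},\qquad \|u(I)\|_{[1,2T]}\le\sqrt{\Gamma\chi}\,\|e\|_{I^*}.\tag{7}$$

By Lemma 4, the $m$ intervals $I=[1,h]$ contribute weight at most
$$C\sqrt{n\Gamma\ln T}\sum_h\|e\|_{(h,2h]}\le C\sqrt{n\Gamma}\,\|e\|\ln T .$$

For the other intervals we use duality. Fix $g$ with $\|g\|_*\le1$, and let $I\ne[1,h]$ have length $h$, so that $I-h\subseteq[1,T]$. For $b\in I-h$, put
$$w_j=\sum_{t\in I}\langle g_t,u(I)_{j+t-b}\rangle,\qquad 1\le j\le T .$$
The shifts $t-b$ lie in $[1,T]$, so $w$ is the restriction of an element of $\mathcal E$. Also $w_b=\langle g,u(I)\rangle_I$.

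In the first case, the values $w_j$ with $j\le b$ involve $u(I)$ only on $J_I$. In the second case, the same holds for $j\ge b$. Lemma 5, (3) and (7) thus give
$$\langle g,u(I)\rangle_I^2\le18\,h\lambda_b\,\Gamma\|e\|^2_{I^*}.$$
Averaging over $b$ replaces $h\lambda_b$ by $\sum_{b\in I-h}\lambda_b$. For fixed $h$, the sets $I-h$ are disjoint, and so are the sets $I^*$. By Cauchy–Schwarz, the intervals of length $h$ contribute at most $6\sqrt{n\Gamma\Lambda}\,\|e\|$. Summing over the $m$ lengths completes the proof. ∎

We close the section with an example in which no fixed regression depth suffices for pointwise approximation.

**Example 6.** Let $n=p=1$, $G=F=v=1$, $0<W\le1$ and $R_1\le2$. Then $\theta_k=K(1-K)^{k-1}$, with $K\sim\sqrt W$ as $W\downarrow0$. Changing only the observations older than $s$ can move $\bar f_t$ by almost $2B(1-K)^s$. The depth in Theorem 2 of KMTM must therefore grow at least like $W^{-1/2}$. In contrast, Lemma 1 gives $\Gamma\le5$ and $\Lambda=O(\ln T)$ for the whole family. These bounds also hold at $W=0$, the example by which KMTM show that exponential forgetting can fail.

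## 5 An Algorithm and Regret Bounds

In round $t$ the forecaster outputs $\hat y_t\in\mathbb R^p$. It then receives $Y_t$, with $|Y_t|\le B$, and a convex 1-Lipschitz loss $\ell_t:\mathbb R^p\to\mathbb R$. Both may be chosen adaptively. Absolute and quantile losses are examples.

For steady-state comparators, Theorem 2 already suggests an algorithm: gradient descent from zero, with step size $\eta/k$ at lag $k$. In the variables $\sqrt k\,\theta_k$ this is ordinary gradient descent. Its regret is at most $n\Gamma/(2\eta)+\eta B^2T(1+\ln T)/2$ (Zinkevich, 2003), which equals $B\sqrt{n\Gamma T(1+\ln T)}$ for the best $\eta$.

To compete with exact filters, and to avoid tuning, we use the whole dictionary. Let $h_\psi$ be the window length of $\psi$. Let $i_\psi(t)$ be the number of points of that window in $[1,t]$.

> **Algorithm 1.** Input: $T$ and $B$.
>
> 1. Set $\beta=\sqrt{2\ln N}$. For each $\psi$, set $d_\psi=\beta/\sqrt{h_\psi}$ and $x_\psi=0$.
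> 2. For $t=1,\dots,T$:
>    - For each $\psi$ whose window contains $t$, set
>    $$w_\psi=\frac BN\cdot\frac{\sqrt{h_\psi}\,\sinh d_\psi}{(\cosh d_\psi)^{i_\psi(t)}}\cdot\frac{\sinh\|x_\psi\|_F}{\|x_\psi\|_F}\,x_\psi ,$$
>    with $w_\psi=0$ if $x_\psi=0$.
>    - Predict $\hat y_t=\sum_\psi w_\psi\psi(t)$.
>    - Take a subgradient $g_t$ of $\ell_t$ at $\hat y_t$, and update $x_\psi\leftarrow x_\psi-\beta g_t\psi(t)'$.

At most $32T$ sinusoids are active at any time, so a round takes $O(p^2T)$ operations. An unknown horizon is handled by doubling $T$ and replaying the earlier observations with zero losses.

**Theorem 7.** *Simultaneously for all systems $L$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(f_t)\le CB\sqrt{n\Gamma\Lambda T}\,\ln^{3/2}(n\Gamma\Lambda T).$$

The quadratic loss is covered by clipping. Let $\tilde\ell_t(y)=|y-Y_t|^2$ when $|y-Y_t|\le2B$, and $\tilde\ell_t(y)=4B|y-Y_t|-4B^2$ otherwise. This function is convex and $4B$-Lipschitz. If $\pi$ is the projection onto the ball of radius $B$, then
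$$|\pi(y)-Y_t|^2\le\tilde\ell_t(y)\le|y-Y_t|^2 .$$
The *clipped algorithm* runs Algorithm 1 on $\tilde\ell_t/(4B)$ and outputs $\pi(\hat y_t)$. Its quadratic regret is at most $4B$ times the bound of Theorem 7.

For a finite family as in KMTM, Lemma 1(3) bounds $\Lambda$ independently of $T$. We thus recover a bound of the form in their Theorem 6, for all $\varepsilon>0$ at once. In their setting we can also remove $\Lambda$.

**Theorem 8.** *Let $p=1$. Simultaneously for all systems $L$, the clipped algorithm satisfies*
$$\sum_{t=1}^T(\pi(\hat y_t)-Y_t)^2-\sum_{t=1}^T(f_t-Y_t)^2\le CB^2\Big(\sqrt{n\Gamma T}\,\ln(n\Gamma T)+n^2\Gamma\ln^2(\Gamma T)\Big).$$

Both proofs have two steps. The first step compares the algorithm with an arbitrary sequence of small weight.

**Lemma 9.** *For every sequence $u$ with $\|u\|_\Psi\le a$,*
$$\sum_t\ell_t(\hat y_t)-\sum_t\ell_t(u_t)\le B+\frac a\beta\ln\Big(1+\frac{N^2a}B\Big).$$

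*Proof.* In any Euclidean space, $|\delta|\le d$ implies
$$\cosh|x+\delta|\le\cosh d\,\cosh|x|+\frac{\sinh d}{d}\,\frac{\sinh|x|}{|x|}\,\langle x,\delta\rangle .\tag{8}$$
This is clear for $x=0$. Otherwise put $\alpha=\langle x,\delta\rangle/(d|x|)\in[-1,1]$. Then
$$|x+\delta|^2\le\tfrac{1+\alpha}2(|x|+d)^2+\tfrac{1-\alpha}2(|x|-d)^2,$$
and (8) follows because $s\mapsto\cosh\sqrt s$ is convex and increasing.

Let $\Phi_t=\frac BN\sum_\psi(\cosh d_\psi)^{-i_\psi(t)}\cosh\|x_\psi\|_F$, evaluated after round $t$. Then $\Phi_0=B$, and (8) gives $\Phi_t\le\Phi_{t-1}-\langle g_t,\hat y_t\rangle$. Since $(\cosh d_\psi)^{h_\psi}\le e^{\beta^2/2}=N$, we also have $\Phi_T\ge Be^{\beta\|g\|_*}/(2N^2)$. By convexity, the regret is at most
$$\sum_t\langle g_t,\hat y_t-u_t\rangle\le B+a\|g\|_*-\frac B{2N^2}e^{\beta\|g\|_*}.$$
Maximising over the value of $\|g\|_*$, and using $\beta\ge2$, proves the claim. ∎

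The second step supplies a sequence of small weight that is as good as the filter.

*Proof of Theorem 7.* Apply Lemma 9 to $u=f$, with $a$ from Theorem 3. Use $\ln T\le\ln N\le C\ln T$. ∎

For Theorem 8 we use a different sequence, built from the minimum-phase version of the steady-state filter. It need not be close to $f$, but its quadratic loss is almost as small. The proof is in Appendix B.

## 6 Lower Bounds

The next two results apply to randomised forecasters as well. They are proved in Appendices C and D.

**Theorem 10.** *Let $n\ge2$, $T\ge2n$ and $B=1$.*

1. *Let $p=1$ and $\Gamma\ge2$. For linear losses, every forecaster has worst-case expected regret at least $c\sqrt{n\Gamma T}$ against the systems of dimension $n$ with this $\Gamma$, $W\succ0$ and $\Lambda=1$.*
2. *For the quadratic loss and some $p\le\sqrt{nT}$, every forecaster has worst-case expected regret at least $c\sqrt{nT}$ against the systems of dimension at most $n$ with $\|G\|\le1$, $W=\mathrm{Id}$, $\Gamma\le3$ and $\Lambda\le2$.*

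KMTM showed that process noise is needed for exponential forgetting. By Lemma 1 and Theorem 7, it is not needed for learning non-explosive systems. For explosive systems, its absence is a computational obstacle.

**Theorem 11.** *Assume that there are pseudorandom functions computable by circuits of logarithmic depth and bounded fan-in. Let $\delta>0$. No forecaster running in time $\mathrm{poly}(n,\Gamma,T)$ has expected regret $\mathrm{poly}(n,\Gamma)\,T^{1-\delta}$ against all systems with $p=1$ and $W=0$. This holds even when $Y_t\in\{0,1\}$ and every loss is one of $0$, $|y|$ and $|y-1|$.*

Such functions exist under the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

## 7 Conclusions

One forecaster competes with all Kalman filters, for every convex Lipschitz loss and any number of outputs. Its regret is optimal in $n$, $\Gamma$ and $T$ up to logarithms, and it has no polynomial dependence on the forgetting time.

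We have not determined the exact logarithmic factors or the best power of $\Lambda$. We do not claim that $\sqrt T$ is optimal for the scalar quadratic loss. Finally, a round of Algorithm 1 takes time linear in $T$, whereas a round of the method of KMTM is linear in its depth. A faster treatment of the transient would be useful.

## References

- O. Anava, E. Hazan, S. Mannor, O. Shamir (2013). Online learning for time series prediction. COLT.
- B. Anderson, J. Moore (1979). *Optimal Filtering*. Prentice-Hall.
- D. Barrington (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- A. Cutkosky (2019). Combining online learning guarantees. COLT.
- U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang (2020). No-regret prediction in marginally stable systems. arXiv:2002.02064.
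- B. Hanzon (1992). The area enclosed by the (oriented) Nyquist diagram and the Hilbert–Schmidt–Hankel norm of a linear system. *IEEE Trans. Automat. Control* 37.
- B. Hassibi, A. Sayed, T. Kailath (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44.
- E. Hazan, K. Singh, C. Zhang (2017). Learning linear dynamical systems via spectral filtering. arXiv:1711.00946.
- E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang (2018). Spectral filtering for general linear dynamical systems. arXiv:1802.03981.
- M. Kozdoba, J. Marecek, T. Tchrakian, S. Mannor (2019). On-line learning of linear dynamical systems: exponential forgetting in Kalman filters. AAAI; arXiv:1809.05870.
- H. B. McMahan, F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT.
- M. Naor, O. Reingold (2004). Number-theoretic constructions of efficient pseudo-random functions. *J. ACM* 51.
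- D. Ostrovskii (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
- D. Ostrovsky, Z. Harchaoui, A. Juditsky, A. Nemirovski (2016). Structure-blind signal recovery. arXiv:1607.05712.
- C.-F. Pai, Y. Zheng (2026). Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364.
- Y. Ran-Milo, A. Assos, E. Hazan (2026). A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.
- P. Rashidinejad, J. Jiao, S. Russell (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.
- P. Shah, B. Bhaskar, G. Tang, B. Recht (2012). Linear system identification via atomic norm regularization. CDC.
- A. Tsiamis, G. Pappas (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.
- L. Ye, A. Zhang, M. Chi, B. Du, J. Hu (2026). Online learning of Kalman filtering: from output to state estimation. arXiv:2603.27159.
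- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## A Proof of Lemma 1

Since $\Sigma,\bar\Sigma\succeq\mathrm{Id}$, we have $\chi\le\max(\|\Sigma\|,\|\bar\Sigma\|)$. We also use that the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

**Part 1.** The case $F=0$ is trivial. Otherwise, rescale the state so that $\|F\|=1$. Expanding the square gives the energy inequality of the LMS filter (cf. Hassibi et al., 1996):
$$|G(x+F(y-F'x))|^2\le|x|^2+|y|^2-|F'x|^2.\tag{9}$$
Consider the observer $b_1=0$, $b_{t+1}=G(b_t+Fr_t)$, with residuals $r_t=Y_t-F'b_t$. Under the Gaussian model, its error $x_t=\phi_t-b_t$ obeys
$$x_{t+1}=G\big(x_t+F(-\nu_t-F'x_t)\big)+\omega_{t+1}.$$
Put $Z_0=G(\mathrm{Id}-FF')$, which is a contraction. Three independent sources contribute to the norm of the covariance of $F'x_t$.

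- The initial state contributes at most $\|R_1\|$.
- The process noise contributes at most $\sum_j\|F'Z_0^jW^{1/2}\|_F^2\le\operatorname{tr}W$, by telescoping (9) with $y=0$.
- The observation noise contributes at most 1, because telescoping (9) shows that $(\nu_t)\mapsto(F'x_t)$ is a contraction.

As $r_t=F'x_t+\nu_t$, we get $\operatorname{Cov}(r_t)\preceq\Gamma_0\mathrm{Id}$. Optimality of the Kalman filter gives $\Gamma\le\Gamma_0$.

Next,
$$Y_{\tau+j}-F'G^{j-1}b_{\tau+1}=r_{\tau+j}+\sum_{i=1}^{j-1}F'G^{j-i}Fr_{\tau+i}.$$
So, given $Y_1,\dots,Y_\tau$, the covariance of $Y_{\tau+j}$ has norm at most $j^2\Gamma_0$. The conditional covariance of the next $2T$ observations thus has norm at most $8T^3\Gamma_0$. Taking $\tau=0$ bounds $\Sigma$. Taking $R_1=0$ and $\tau\to\infty$ bounds $\bar\Sigma$.

**Part 2.** On the horizon $n+1$ we have $(\mathrm{Id}-\Theta)^{-1}=\sum_{j\le n}\Theta^j$ and $\|\Theta\|\le2\sqrt\Gamma$. By (1), the covariance on that horizon has norm at most $(C\Gamma)^{n+1}$. This bounds $\|F'G^jR_1^{1/2}\|^2$ and $\|F'G^jW^{1/2}\|^2$ for $j<n$.

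By Cayley–Hamilton, the generating function of either matrix sequence is a polynomial of degree less than $n$ divided by $\prod_i(1-\gamma_iz)$, where the $\gamma_i$ are the eigenvalues of $G$. The coefficients of that polynomial are at most $2^n$ times the largest of the first $n$ terms. Since $|\gamma_i|\le1$, each division multiplies the largest of the first $2T$ coefficients by at most $2T$. Hence $\|\Sigma\|\le(C\Gamma T)^{Cn}$ on the horizon $2T$. The same argument applies to $\bar\Sigma$.

**Part 3.** Since $R\succeq W$, we have $\kappa R\preceq R_1\preceq R/\kappa$. Now use $\Sigma=\Sigma^0+\mathcal OR_1\mathcal O'$ and $\bar\Sigma=\Sigma^0+\mathcal OR\mathcal O'$, where $\Sigma^0\succeq0$ is the covariance for $R_1=0$. ∎

## B Proof of Theorem 8

Here the horizon is $T$, and $S$ is the lower shift matrix. We identify a power series $q(z)$ with the Toeplitz matrix $q(S)$.

**The minimum-phase filter.** The matrix $H$ corresponds to
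$$H(z)=1-\sum_k\theta_kz^k=\frac{\det(\mathrm{Id}-zG)}{\det(\mathrm{Id}-zZ)}.$$
By (1), $\|H\|\le\sqrt Q$ on every horizon. So $|H(z)|\le\sqrt Q$ in the unit disc, and in lowest terms $H$ has no pole in the closed disc.

Let $1-\gamma_iz$, for $i\le d\le n$, be the factors of its numerator with $|\gamma_i|>1$. Put
$$q(z)=\prod_i(1-z/\bar\gamma_i),\qquad \tilde q(z)=\prod_i\frac{1-\gamma_iz}{|\gamma_i|},\qquad \sigma=\frac{\sqrt Q}{\prod_i|\gamma_i|}\le\sqrt\Gamma .$$
These real polynomials have equal modulus on the unit circle, and $q$ has no zero in the closed disc. Hence $\mathcal B=\tilde q/q$ is a contraction.

Define $H_o$ by $H/\sqrt Q=\mathcal BH_o/\sigma$. Then $|H_o|\le\sigma$ on the disc, and
$$H_o(z)=\prod_{j=1}^n\frac{1-\alpha_jz}{1-\mu_jz},\qquad |\alpha_j|\le1,\quad|\mu_j|<1 .$$
This filter has a realisation with $n$ states, so the proof of Theorem 2 applies to it. Thus (4) also bounds the weight of $Y-H_oY$.

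**The innovation variances are almost at least $\sigma^2$.** On a horizon $t\le T$, put $\Sigma_o=\sigma^2(H_o'H_o)^{-1}$. Since $\bar\Sigma^{-1}=H'H/Q$, we have $\bar\Sigma\succeq\Sigma_o$. Also $\det\Sigma_o=\sigma^{2t}$. Each factor of $H_o^{-1}$ has norm at most $2T$, so $\|\Sigma_o\|\le\Gamma(2T)^{2n}$.

The covariance $\Sigma^0$ for $R_1=0$ dominates $\mathrm{Id}$, and differs from $\bar\Sigma$ by a matrix of rank at most $n$. By interlacing, its $j$-th largest eigenvalue is at least the $(j+n)$-th largest eigenvalue of $\Sigma_o$. Therefore
$$\det\Sigma^0\ge\sigma^{2t}e^{-E},\qquad E:=n\ln\big(\Gamma(2T)^{2n}\big).$$
Let $Q_s^0$ be the innovation variances for $R_1=0$. They are non-decreasing, and their product up to $t$ is $\det\Sigma^0$. Thus
$$Q_t\ge Q_t^0\ge\sigma^2e^{-E/t}\ge\sigma^2(1-E/t).$$
Let $e=MY$. By causality, $\sum_{s\le t}e_s^2\le B^2t$ for every $t$. Summation by parts gives $\sum_te_t^2/t\le B^2(1+\ln T)$. Consequently,
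$$\sum_t(Y_t-f_t)^2=\sum_tQ_te_t^2\ge\sigma^2\|e\|^2-\Gamma EB^2(1+\ln T).\tag{10}$$

**A comparator with loss at most $\sigma^2\|e\|^2$.** Define $P$ and $A$ as in the proof of Theorem 3, now on the horizon $T$. Then $(\mathrm{Id}-P)HY=Ae$ and $\|A\|\le\sqrt Q$. With $y=H_oY$, this gives
$$\sigma^2\|e\|^2\ge y'Xy,\qquad X:=\mathcal B'(\mathrm{Id}-P)\mathcal B\succeq0 .$$
Let $\mathcal V$ be the range of $\mathrm{Id}-X$, and let $P_{\mathcal V}$ be the orthogonal projection onto it. The matrix $X$ preserves $\mathcal V$ and is the identity on $\mathcal V^\perp$. Hence
$$\sigma^2\|e\|^2\ge\|y-P_{\mathcal V}y\|^2=\|Y-u\|^2,\qquad u:=(Y-H_oY)+P_{\mathcal V}y .\tag{11}$$

We claim that the elements of $\mathcal V$ satisfy a recurrence of order at most $2n$. Indeed,
$$q(S)'(\mathrm{Id}-X)=\big[q(S)'q(S)-\tilde q(S)'\tilde q(S)\big]q(S)^{-1}+\tilde q(S)'P\mathcal B .$$
The first $T-d$ rows of the bracket vanish, because $q$ and $\tilde q$ have the same autocorrelations. So, for $w\in\mathcal V$, the sequence $i\mapsto\sum_kq_kw_{i+k}$ agrees on $[1,T-d]$ with an element of $\mathcal E$. Applying the recurrence that defines $\mathcal E$ proves the claim.

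Since $\|y\|\le B\sqrt{\Gamma T}$, Lemma 4 and (4) give $\|u\|_\Psi\le CB\sqrt{n\Gamma T\ln T}$. By Lemma 9, the clipped algorithm has quadratic regret at most $CB^2\sqrt{n\Gamma T}\ln(n\Gamma T)$ against $u$. Combining this with (10) and (11) proves the theorem. ∎

## C Proof of Theorem 10

**Part 1.** Let all $Y_t$ and $g_t$ be independent uniform signs, and let $\ell_t(y)=g_ty$. Every forecaster has expected loss zero. Put $d=\lfloor n/2\rfloor$ and $\rho=\sqrt\Gamma/4$. For $1\le k<2d$, define
$$c_k=1-|k-d|/d,\qquad r_k=\sum_tg_tY_{t-k},\qquad r(z)=\sum_kc_kr_kz^k .$$
Let $s_k$ be the Fourier coefficients of $r/|r|$ on the unit circle, taken to be zero if $r=0$. They are real. Set $\theta_k=-\rho c_ks_k$ for $k<2d$, and $\theta_k=0$ otherwise.

The $c_k$ are the coefficients of a modulated Fejér kernel, which has $L^1$ norm one. Hence $|\sum_k\theta_kz^k|\le\rho$ on the circle. The auto-regression with these coefficients has loss $\sum_k\theta_kr_k=-\rho\int|r|$, where the integral is normalised.

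For fixed $z$, write $r(z)=\sum_tg_t\xi_t$ with $\xi_t=\sum_kc_kY_{t-k}z^k$. The inequalities of Khintchine and Jensen give
$$\mathbb E|r(z)|\ge c\,\mathbb E\Big(\sum_t|\xi_t|^2\Big)^{1/2}\ge c\Big(\sum_t(\mathbb E|\xi_t|)^2\Big)^{1/2}\ge c'\sqrt{nT}.$$
The expected regret against this auto-regression is thus at least $c\sqrt{n\Gamma T}$.

It remains to realise it as a Kalman filter. Put $a(z)=1-\sum_k\theta_kz^k$. On the circle, $|a|\le1+\rho<\sqrt\Gamma$. For small $w>0$, the Fejér–Riesz theorem gives a real polynomial of degree less than $n$, with coefficient vector $b$, whose squared modulus on the circle is $\Gamma-nw-|a|^2$.

Let $G$ have first column $(\theta_1,\dots,\theta_n)'$, ones on the superdiagonal, and zeros elsewhere. Let $F$ be the first basis vector, $v=1$, $W=bb'+w\,\mathrm{Id}$ and $R_1=R$. This system is observable, $\det(\mathrm{Id}-zG)=a(z)$, and
$$F'(\mathrm{Id}-zG)^{-1}=(1,z,\dots,z^{n-1})/a(z).$$
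The spectral factorisation identity for the Riccati equation (Anderson and Moore, 1979) states that, on the circle,
$$Q/|H(z)|^2=1+|F'(\mathrm{Id}-zG)^{-1}W^{1/2}|^2 .$$
The right-hand side equals $\Gamma/|a(z)|^2$. Hence $Q|\det(\mathrm{Id}-zZ)|^2=\Gamma$ on the circle. A polynomial of constant modulus there, with value 1 at the origin, is constant. So $Q=\Gamma$ and $H=a$, as required.

**Part 2.** Put $k=\lfloor n/2\rfloor$, $d=\lfloor\sqrt{T/(2k)}\rfloor$ and $p=k(d+1)$. Label an orthonormal basis of $\mathbb R^p$ as $o_i$ and $o_{ij}$, for $i\le k$ and $j\le d$. Given signs $s_{ij}$, let $F_1$ have columns $d^{-1/2}\sum_js_{ij}o_{ij}$, and let $F_2$ have columns $o_i$. Consider the system of dimension $2k$ with
$$G=\begin{pmatrix}0&0\\ \mathrm{Id}&0\end{pmatrix},\quad F'=(F_1\ \ F_2),\quad v=1,\quad W=\mathrm{Id},\quad R_1=GG'+W .$$
The first half of $\phi_t$ is fresh noise, which up to time $t$ is seen only through $F_1'Y_t$. Therefore $f_{t+1}=\frac12F_2F_1'Y_t$, and $R_t=R=\operatorname{diag}(\mathrm{Id},\frac32\mathrm{Id})$ for $t\ge2$. It follows that $\Gamma=3$ and $\chi\le4/3$.

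For each $(i,j)$, present $d$ pairs of observations $(\epsilon o_{ij},\epsilon'o_i)$, with fresh uniform signs $\epsilon,\epsilon'$ each time. Pad the sequence with zeros. Every forecaster has expected loss at least $2kd^2$.

Let $S_{ij}$ be the sum of the $d$ products $\epsilon\epsilon'$ for $(i,j)$, and choose $s_{ij}$ so that $s_{ij}S_{ij}=|S_{ij}|$. The filter then has loss
$$2kd^2-\sum_{i,j}\Big(\frac{|S_{ij}|}{\sqrt d}-\frac14\Big).$$
Since $\mathbb E|S_{ij}|\ge\sqrt{d/2}$, the expected regret is at least $0.45\,kd\ge c\sqrt{nT}$. ∎

## D Proof of Theorem 11

We build a Kalman filter that evaluates a pseudorandom function $h:\{0,1\}^k\to\{0,1\}$, and then apply the standard argument that such functions cannot be predicted.

**A linear system that computes $h$.** By Barrington (1989), there are $r=\mathrm{poly}(k)$ permutation matrices $\Pi_i(x)$ of size five, each depending on one bit of $x$, with the following property. The product $\Pi_r\cdots\Pi_1$ is the identity if $h(x)=1$, and a 5-cycle otherwise. Its $(1,1)$ entry is therefore $h(x)$.

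For $b\ge1$, let $x(b)\in\{0,1\}^k$ list the indicators of the residues of $b$ modulo all primes $q\le\sqrt k$, padded with zeros. Each bit has one of these primes as a period. By the Chinese remainder theorem, the first $e^{c\sqrt k}$ strings $x(b)$ are distinct.

Put $d=5(r+1)$, and define $A_b$ on $(\mathbb R^5)^{r+1}$ by
$$A_b(\xi_0,\dots,\xi_r)=\big(\xi_0,\ \xi_1-\Pi_1(x(b))\xi_0,\ \dots,\ \xi_r-\Pi_r(x(b))\xi_{r-1}\big).$$
Then $\|A_b\|\le2$ and $\|A_b^{-1}\|\le d$. Let $\iota$ and $o$ be the basis vectors for the first coordinates of $\xi_0$ and $\xi_r$. We have $o'A_b^{-1}\iota=h(x(b))$.

**The LDS.** Set $\alpha=100d^2$, and divide time into blocks of $d+1$ rounds. In block $b$, let the vectors $z_t'$ run through the rows of $\alpha^bA_b$, followed by $\alpha^bo'$. Consider the model
$$Y_t=z_t'\xi+\nu_t,\qquad \xi\sim N(0,\mathrm{Id}),\qquad v=1 .$$
Each coordinate of $(z_t)$ is a sum of sequences that satisfy $w_{t+(d+1)q}=\alpha^qw_t$ for some prime $q\le\sqrt k$. So all coordinates satisfy one monic recurrence of order $n\le(d+1)k$. With the state $\phi_t=(z_t'\xi,\dots,z_{t+n-1}'\xi)'$, the model is an observable LDS with $W=0$.

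Writing $\Omega_t=\mathrm{Id}+\sum_{s<t}z_sz_s'$, its filter is given by
$$f_t=z_t'\Omega_t^{-1}\sum_{s<t}z_sY_s,\qquad Q_t=1+z_t'\Omega_t^{-1}z_t .$$
In block $b$ we have $\Omega_t\succeq\alpha^{2b-2}d^{-2}\mathrm{Id}$. Hence $\Gamma\le1+4\alpha^2d^2=\mathrm{poly}(k)$.

Feed the filter $Y_t=1$ in the first round of each block, and $Y_t=0$ otherwise. In the last round of block $b$,
$$f_t=o'(A_b'A_b+E_0)^{-1}(A_b'\iota+y_0).$$
Here $E_0\succeq0$ and $y_0$ collect the prior and the earlier blocks, and geometric sums give $\|E_0\|\le10/\alpha^2$ and $|y_0|\le4/\alpha$. Therefore
$$|f_t-h(x(b))|=\big|o'(A_b'A_b+E_0)^{-1}(y_0-E_0A_b^{-1}\iota)\big|\le d^2\Big(\frac4\alpha+\frac{10d}{\alpha^2}\Big)\le0.1 .$$

**The distinguisher.** Suppose that a forecaster as in the theorem exists. Given an oracle for $h$, run the forecaster on these observations. Use the loss $|y-h(x(b))|$ in the last round of block $b$, and zero loss in all other rounds. Take $M=\mathrm{poly}(k)$ blocks, with $M$ large enough that the assumed regret is at most $0.01M$.

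If $h$ is pseudorandom, the expected loss is at most $0.11M$. By Markov's inequality, the loss reaches $0.2M$ with probability at most $0.55$.

If $h$ is uniformly random and $k$ is large, the queried bits are independent. In each block the loss is then at least $1/2$ with conditional probability at least $1/2$. So the total reaches $0.2M$ with probability tending to one.

This distinguishes the two cases in polynomial time, contrary to the assumption. ∎
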